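# Weight Averaging Removes the Spurious Features That Output Ensembles Keep

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging the weights of several models often gives better out-of-distribution (OOD) accuracy than averaging their outputs. Existing explanations take the features used by each model as given, and conjecture that models share invariant features more than spurious ones. Whether training produces this structure has remained open.

We prove that stochastic gradient descent (SGD) does, and that the resulting gap can be as large as the task allows. Consider a two-layer diagonal network trained on a single environment, with a few invariant features and many slightly less reliable spurious ones. When the spurious correlations are reversed, all SGD iterates misclassify almost every sample, and so does every output ensemble of them. Yet their weight average relies almost entirely on the invariant features. With enough runs, it agrees on every input with the classifier of optimal worst-case accuracy.

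The cause is a general law, which we prove for diagonal networks and for two-layer ReLU networks with both layers trained. Under noisy SGD, a unit of small average strength is switched off almost all the time, so weight averaging shrinks it superlinearly. In a diffusion model of SGD we compute this shrinkage exactly.

## 1 Introduction

A trained model is often deployed on data that differ from its training data. Combining models is one of the most reliable remedies. The output space ensemble (OSE) averages predictions, and the weight space ensemble (WSE) averages parameters. The two agree to first order (Izmailov et al., 2018), but WSE is repeatedly found to be more accurate under distribution shift (Wortsman et al., 2022; Ramé et al., 2022).

Features may be invariant, keeping their relation to the class, or spurious, losing it at test time. Lin et al. (2024) observed that in a bilinear model WSE favors the features that the individual models share. It therefore beats OSE if invariant features overlap sufficiently more than spurious ones. They take each model's features as an input to the theory, and leave the overlap property as a conjecture (their Appendix D.7.2). Their guarantees are averages over independent random shifts. We derive the features from training and obtain a guarantee against every shift. Appendix A discusses related work.

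**An extreme FalseFalseTrue phenomenon.** Lin et al. call a sample FalseFalseTrue if two models misclassify it and their average does not. Their explanation has the models choose different wrong classes, which is impossible with two classes. We prove that, with two classes, *all* SGD iterates can make the same mistake on almost every shifted sample while their weight average is worst-case optimal.

**A new view of weight averaging.** An output ensemble spreads its reliance over many spurious features. This makes their coefficients small in $\ell_2$, which protects against independent shifts. Their $\ell_1$ norm is unchanged, so a coordinated shift remains fatal. Weight averaging makes the $\ell_1$ norm small. It can thus reach the goal of invariant learning (Arjovsky et al., 2019) with one environment and no penalty.

Our contributions are these:

- We prove that weight averaging selects features. A unit of average energy $e$ retains energy at most about $e^{5/4}$, for essentially arbitrary data (Theorem 1).
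- We prove an end-to-end separation for discrete SGD. WSE attains the optimal worst-case accuracy, while every output ensemble has worst-case accuracy near zero. The same result proves the overlap conjecture in this model (Theorem 2).
- In the diffusion model, we show for correlated features that an OSE coefficient $b$ becomes $b^2/(b+\vartheta T)$ in WSE, where $T$ is the noise level and $1/4\le\vartheta\le1/\pi$ (Proposition 1).

## 2 Understanding Weight Averaging via a Toy Example

Let $f(x)=\sum_j w_j\Phi_jx_j$, with one invariant feature and $n$ spurious ones. Take $n$ models. Each has $w=\Phi=1$ on the invariant feature. Model $l$ also has $w=\Phi=2$ on the $l$-th spurious feature, and zero weights elsewhere.

Consider a positive sample whose invariant feature is $+1$ and whose spurious features are all $-1$. Every model outputs $-3$, and so does OSE. WSE outputs
$$1-n(2/n)^2=1-4/n,$$
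which is correct once $n\ge5$.

The example needs each spurious feature to be off in most models and the invariant feature to stay on. We show that SGD creates both properties, even when all features start with the same weight.

## 3 Analysis of Weight Averaging

### 3.1 Theoretical Settings

**Notation.** The network is $f_\theta(x)=\sum_{j=1}^N h(\theta_j,x_j)$. For a loss $\ell(o,y)$, primes denote derivatives in $o$. Unmarked norms are Euclidean.

**Definition 1 (Training).** Fix $0<\eta\le1/2$ and $\tau>0$. At step $s$, draw a fresh sample $(x,y)$ and an independent $\zeta\sim\mathcal N(0,1)$, and set
$$o_s=f_{\theta(s)}(x)+\tau\zeta,\qquad p_s=\ell'(o_s,y),\qquad \theta_j(s+1)=\theta_j(s)-\eta p_s\nabla_{\theta_j}h(\theta_j(s),x_j).$$
We make $M\ge1$ independent runs from a common initialization. The *checkpoints* are the iterates $s=0,\dots,t-1$ of all runs, and $\langle\cdot\rangle$ denotes the average over them.

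For a loss that depends on $o-y$, the term $\tau\zeta$ is ordinary label noise.

**Definition 2 (Ensembles).** WSE is $f_{\rm wse}=f_{\langle\theta\rangle}$, and OSE is $f_{\rm ose}=\langle f_\theta\rangle$. An *output rule* is any classifier that follows the checkpoints whenever they all predict the same class.

Output rules include weighted averages of logits or probabilities, voting, and choosing a checkpoint separately for each input.

**Assumption 1 (Persistent noise).** We have $|\ell'|\le1$. There is $\kappa>0$ such that $\mathbb P(|\ell'(o+\tau\zeta,y)|\ge\kappa\mid x)\ge\kappa$ for every $x$ and $o$.

**Assumption 2 (Units with private noise).** For some $\sigma>0$, one of the following holds.

- *Gates.* Here $\theta_j=(w_j,\Phi_j)\in\mathbb R^2$ and $h=w_j\Phi_jx_j$. The features satisfy $|x_j|\le1$ and $\operatorname{Var}(x_j\mid x_{-j},y)\ge\sigma^2$.
- *Neurons.* Here $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$ with $d\ge2$ and $w_j(0)\ne0$, and $h=a_j(w_j\cdot x_j)_+$. The inputs are $x_j=\mu_j+\sigma g_j$ with $\|\mu_j\|\le1$. The $g_j$ are standard Gaussian vectors, independent of each other and of $(\mu_1,\dots,\mu_N,y)$.

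**Remark.** The data distribution is otherwise arbitrary. Gates are a trainable analogue of the mask and classifier of Lin et al. For neurons, the $\mu_j$ may be different patches or copies of one input.

### 3.2 Theoretical Results

For $L>0$, define the *energy* and the *duty cycle* of unit $j$ by
$$e_j=\langle\|\theta_j\|^2\rangle,\qquad F_j=\langle\mathbf 1\{\|\theta_j\|\ge e^{-L}\}\rangle .$$

**Theorem 1 (Weight averaging removes weak units).** Suppose Assumptions 1 and 2 hold, and let $L\ge1+\log(MNt)$. With probability at least $1-e^{-L}$, every unit satisfies
$$F_j\le KL\,(e_j+1/t)^{1/4},\qquad \|\langle\theta_j\rangle\|^2\le 2e_jF_j+2e^{-2L}.$$
The constant $K$ depends only on $\eta,\tau,\kappa,\sigma,d$. For gates, $K=K_0(\tau,\kappa,\sigma)/\eta$.

In particular, suppose the total energy is at most $B$. All units except the $k$ most energetic then have $e_j\le B/k$. After weight averaging, their combined energy is at most
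$$2KLB\,(B/k+1/t)^{1/4}+2Ne^{-2L}.$$
For fixed $\eta$ and large $t$, polylogarithmically many units therefore approximate WSE uniformly on bounded inputs. OSE has no such shrinkage: it keeps the full average contribution of every unit.

**Intuition of the proof** (full proof in Appendix C.1). SGD changes the size of a unit multiplicatively, so private noise makes its log-size wander. Only feedback through the loss can stop this. A weak unit is almost invisible in the noisy output, so it receives almost no feedback. Its log-size therefore spreads over a long range. Since it cannot often be large, it is usually negligible.

### 3.3 Separating the weight and output space ensembles

**Definition 3 (Data generation).** The class $z$ is uniform on $\{\pm1\}$. The features are $x_j=z\xi_j$ and the training label is $y=z\varepsilon$. The signs $z,\varepsilon,\xi_1,\dots,\xi_N$ are independent, with $\mathbb E\varepsilon=\gamma\in(0,1)$ and $\mathbb E\xi_j=m_j$. Fix $0<m_0\le m_s<m_v<1$.

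- The $d_v$ invariant features $i\in\mathcal V$ have $m_i=m_v$.
- The spurious features $j\in\mathcal S$ have $m_j\in[m_0,m_s]$. At least $D$ of them have $m_j\ge m_s-1/D$.

The *worst-case accuracy* $\mathcal A_{\rm worst}$ of a classifier is the probability over $(z,x_{\mathcal V})$ that it outputs $z$ for every $x_{\mathcal S}\in\{\pm1\}^{\mathcal S}$. The *reversed environment* replaces $m_j$ by $-m_j$ for $j\in\mathcal S$.

If all spurious features have reliability $m_s$, we can take $D=|\mathcal S|$. The gap $m_v-m_s$ may be any positive constant.

**Definition 4 (Individual models).** We train gates with the cross-entropy loss $\ell(o,y)=\log(1+e^{-oy})$. Let $o^*>0$ minimize $\psi(o)=\mathbb E\,\ell(o+\tau\zeta,\varepsilon)$. All weights start equal, at $w_j=\Phi_j=(o^*/\sum_lm_l)^{1/2}$.

Write $\beta_j=w_j\Phi_j$ and $\beta^{\rm wse}_j=\langle w_j\rangle\langle\Phi_j\rangle$. Take $L=\log^2(1/\eta)$, and say that a checkpoint *uses* the set $U=\{j:\|\theta_j\|\ge e^{-L}\}$. For two independent, uniformly chosen checkpoints, the overlap ratios are
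$$\rho_v=\frac{\mathbb E|U\cap U'\cap\mathcal V|}{\mathbb E|U\cap\mathcal V|},\qquad \rho_s=\frac{\mathbb E|U\cap U'\cap\mathcal S|}{\mathbb E|U\cap\mathcal S|}.$$

**Theorem 2 (All checkpoints fail and their average succeeds).** Fix $m_0,m_s,m_v,\gamma,\tau,d_v$ and $A\ge32$. Let $\eta$ be sufficiently small, and suppose
$$D\ge\eta^{-16},\qquad t\ge\eta^{-32},\qquad M,N,t\le\eta^{-A}.$$
With probability at least $1-\eta$ over training, the following hold.

**(a)** Every checkpoint predicts $z$ with in-distribution accuracy at least $1-\eta$. In the reversed environment, with probability at least $1-\eta$ over the test sample, all $Mt$ checkpoints are wrong. Hence every output rule has $\mathcal A_{\rm worst}\le\eta$.

**(b)** For every $M$, including $M=1$,
$$\sum_{j\in\mathcal S}\beta_j^{\rm wse}\le\sqrt\eta\,\min_{i\in\mathcal V}\beta_i^{\rm wse},\qquad \mathcal A_{\rm worst}(f_{\rm wse})\ge m_v-2\sqrt\eta .$$

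**(c)** Suppose that $d_v=1$, or that $d_v$ is odd and $M\ge\eta^{-3}$. Then
$$\operatorname{sign}f_{\rm wse}(x)=\operatorname{sign}\sum_{i\in\mathcal V}x_i\quad\text{for every }x\in\{\pm1\}^N,$$
and no classifier has higher worst-case accuracy.

**(d)** The overlap ratios satisfy $\rho_v=1$ and $\rho_s\le\eta^2$.

**Intuition of the proof** (full proof in Appendix C.2). Three forces act on $\log\beta_j$. Gradient noise causes a common decay of order $\eta^2$. The residual gives a reward proportional to $m_j$. The feature's own errors give a penalty of order $\eta\beta_j$.

Low training loss requires the spurious features to carry the output, so their reward must offset the decay. Invariant features then have a surplus, which forces $\langle\beta_i\rangle\gtrsim\eta$. Their total coefficient still remains too small to rescue any checkpoint. Each spurious feature, however, has a far smaller average coefficient, and Theorem 1 removes all of them together.

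### 3.4 An exact formula in the diffusion model

For balanced gates, $w=\Phi=u$ and $\beta_j=u_j^2$. Label-noise SGD with the square loss is commonly modeled by the equation (Pillaud-Vivien et al., 2022)
$$du=-u\odot(\Sigma\beta-\mathbb E[yx])\,ds+\sqrt T\,u\odot\Sigma^{1/2}dW,\qquad \Sigma=\mathbb E[xx^\top],\quad T=\eta\tau^2 .$$

**Proposition 1 (Exact shrinkage).** Suppose $\Sigma\succ0$ and $u(0)>0$. Suppose also that $b=\Sigma^{-1}(\mathbb E[yx]-\frac T2\operatorname{diag}\Sigma)$ has positive entries. Then the long-run time averages almost surely satisfy
$$\langle\beta_j\rangle=b_j,\qquad \langle u_j\rangle^2=\frac{b_j^2}{b_j+\vartheta_jT}\quad\text{with }\ \tfrac14\le\vartheta_j\le\tfrac1\pi .$$

Thus WSE preserves coefficients well above $T$ and squares those well below it, up to scale. The learning rate sets the threshold.

For illustration, take Definition 3 with $m_j=m_s$ on $\mathcal S$ and $T$ small. Then
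$$(1-m_j^2)\,b_j=m_j(\gamma-m\cdot b)-T/2 .$$
As $|\mathcal S|\to\infty$, each invariant coefficient tends to $T(m_v/m_s-1)/(2-2m_v^2)$, and the spurious coefficients sum to $\gamma/m_s-O(T)$. In WSE, the invariant coefficients remain of order $T$, while the spurious sum falls to order $1/(|\mathcal S|T)$. In this model the invariant features therefore dominate once $|\mathcal S|\gg T^{-2}$.

## Appendix A Related Works

### A.1 A review of existing results

**Output and weight space ensembles.** Izmailov et al. (2018) and Ramé et al. (2022) treat WSE as an approximation to OSE. The latter leave the second-order difference open. Allen-Zhu and Li (2020) analyze output ensembles of trained networks in distribution. Hao et al. (2024, 2025) analyze ensembles of random feature and linear models, which are linear in their trained weights.

**Implicit bias of SGD noise.** Noise can make the iterates themselves sparse or compressible (HaoChen et al., 2021; Andriushchenko et al., 2023; Chen et al., 2023; Wan et al., 2023). Pillaud-Vivien et al. (2022) identify the vector $b$ of Proposition 1 as a weighted Lasso solution and bound the fluctuations around it. We use their logarithmic change of variables. Ziyin et al. (2023) compute stationary laws for related diagonal models. Xu et al. (2024) show that SGD can learn invariant structure when its batches come from different environments.

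### A.2 Differences from the closest works

Lin et al. (2024) found that WSE squares the weight of shared features. Ramé et al. (2024) extended this to many models: a feature selected with probability $p$ has weight $p$ in OSE and $p^2$ in WSE. They interpret this as invariance across runs. Zaman et al. (2024) observe experimentally that fusion forgets unshared shortcuts. Keeping only repeatedly selected features is also the idea of stability selection (Meinshausen and Bühlmann, 2010).

The two analyses of WSE assume a selection rule. Here the rule is derived from SGD, the frequently selected features are proved to be the invariant ones, and the comparison covers all shifts and all output rules. In contrast to the sparse recovery results above, no iterate in Theorem 2 finds the right features. Only the average does.

## Appendix B Discussion of the Theoretical Models

**The reliability gap.** Some asymmetry is necessary. If all $m_j$ are equal, the training distribution contains no information about which features are invariant. In the model of Lin et al., the two kinds of features are equally predictive during training. Theorem 2 shows that any fixed gap suffices when spurious features are numerous.

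The data model resembles that of Tsipras et al. (2019), and has the same trade-off: WSE gives up the in-distribution accuracy supplied by spurious features. An algorithm designed for the task could also find $\mathcal V$, by ranking correlations. The theorem shows that weight averaging does so without being designed for it.

**Scope.** The separation is proved for gates and two classes. For ReLU neurons we prove only the shrinkage law. Both theorems concern averages along trajectories, and do not cover interpolation between two endpoints. The exponents in Theorem 2 are not optimized, and Section 3.4 suggests that much smaller ones suffice.

## Appendix C Proofs

The auxiliary lemmas are stated and proved in Appendix C.4.

### C.1 Proof of Theorem 1

The second inequality is deterministic. Splitting the checkpoints at $\|\theta_j\|=e^{-L}$ and applying Cauchy–Schwarz gives $\|\langle\theta_j\rangle\|\le e^{-L}+\sqrt{e_jF_j}$. It remains to bound $F_j$.

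**Step 1: a weak unit behaves like a silent one.** Fix a run and a unit $j$. For $1\le n\le s$, define the event
$$E_{n,s}=\Big\{\|\theta_j(s)\|\ge e^{-L},\ \ \sum_{r=s-n}^{s}\|\theta_j(r)\|^2\le n^{-1/2}\Big\}.$$
We claim that, given the history up to time $s-n$, it has probability at most $K_2L/\sqrt n$.

By the Markov property we may take $s=n$. For neurons, $w_j$ remains nonzero almost surely, because reaching zero requires $x_j$ to be parallel to $w_j$.

The trajectory is a deterministic function of the observations $(x,y,o_r)$ at steps $r<n$. Write $h_j$ for the current output of unit $j$, and put
$$I_r=\mathbf 1\Big\{\sum_{r'\le r}\|\theta_j(r')\|^2\le n^{-1/2}\Big\}.$$
Consider three laws $\mathbb P,\mathbb P',\mathbb P^\circ$ for the observations. Under each, $o_r$ is conditionally Gaussian with variance $\tau^2$. Its mean is $f$, $f-I_rh_j$ and $f-h_j$, respectively. Thus $\mathbb P$ is the true law and $\mathbb P^\circ$ is the law in Lemma 1.

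On $E_{n,n}$ all $I_r$ equal one, so the densities of $\mathbb P'$ and $\mathbb P^\circ$ agree there. Lemma 1 gives
$$\mathbb P'(E_{n,n})=\mathbb P^\circ(E_{n,n})\le K_1L/\sqrt n.$$
Next, $|h_j|\le\|\theta_j\|^2\|x_j\|$, the fresh input has bounded second moment, and $\sum_rI_r\|\theta_j(r)\|^2\le n^{-1/2}$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\frac1{2\tau^2}\sum_{r<n}\mathbb E[I_rh_j^2]\le C\,\mathbb E\sum_{r<n}I_r\|\theta_j(r)\|^4\le \frac Cn .$$
Pinsker's inequality proves the claim.

**Step 2: concentration in time.** For $n\le\sqrt t$, split the times $n\le s<t$ into residue classes modulo $n$. Each class has at most $t/n$ elements. By Azuma–Hoeffding, the sum of $\mathbf 1_{E_{n,s}}$ over a class exceeds the sum of its conditional probabilities by $\sqrt{2Lt/n}$ with probability at most $e^{-4L}$.

There are at most $MNt$ choices of run, unit, $n$ and class. With probability at least $1-e^{-L}$, we therefore have, for every run, unit and $n\le\sqrt t$,
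$$\frac1t\sum_{s=n}^{t-1}\mathbf 1_{E_{n,s}}\le\frac{K_2L}{\sqrt n}+\sqrt{\frac{2Ln}t}\le\frac{(K_2+2)L}{\sqrt n}.$$

**Step 3: counting.** Let $e$ and $F$ be the energy and duty cycle of the unit within one run. Suppose $\|\theta_j(s)\|\ge e^{-L}$. Then $s<n$, or $E_{n,s}$ holds, or the window sum exceeds $n^{-1/2}$. The last case covers at most a fraction $(n+1)\sqrt n\,e$ of the times. Hence
$$F\le\frac nt+\frac{(K_2+2)L}{\sqrt n}+2n^{3/2}e .$$
If $e+1/t>1$, the desired bound is trivial. Otherwise take $n=\lfloor(e+1/t)^{-1/2}\rfloor$, which gives $F\le KL(e+1/t)^{1/4}$. Averaging over runs and applying Jensen's inequality completes the proof. For gates, only $K_1$ depends on $\eta$, and it is $O(1/\eta)$. ∎

### C.2 Proof of Theorem 2

Constants $c,C>0$ depend only on the fixed parameters. Put $\Lambda=\log(1/\eta)$ and $\lambda=\eta^{1/24}$. Assumptions 1 and 2 hold with $\kappa=(1-\gamma)/2$ and $\sigma^2=1-m_v^2$.

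SGD preserves $w_j=\Phi_j=:u_j>0$. Since $\ell(-o,-y)=\ell(o,y)$, we can absorb $z$ into $\zeta$ and write the update as
$$u_j\leftarrow u_j(1-\eta p\,\xi_j),\qquad p=\ell'(\beta\cdot\xi+\tau\zeta,\varepsilon).$$
The function $\psi$ is smooth and tends to infinity in both directions. It satisfies $|\psi'|\le1$, $0<\psi''\le1$ and $\psi'(0)=-\gamma/2$. So $o^*$ is unique and positive. Define the excess loss
$$\mathcal E(\beta)=\mathbb E\,\psi(\beta\cdot\xi)-\psi(o^*).$$
By Lemmas 2 and 3, with probability at least $1-\eta^2$, all runs satisfy, for all $s\le t$,
$$\|\beta\|_1\le B,\qquad (m\cdot\beta-o^*)^2+\|\beta\|_2^2\le C\lambda. \tag{1}$$
We work on this event. It implies $\|\beta_{\mathcal V}\|_1\le C\sqrt\lambda$ and $\|\beta_{\mathcal S}\|_1\ge o^*/2$.

**Step 1: proof of (a).** The mean margin $\mathbb E[zf(x)]$ of a checkpoint is $m\cdot\beta\ge o^*/2$ in distribution. In the reversed environment it is
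$$-m\cdot\beta+2m_v\|\beta_{\mathcal V}\|_1\le-o^*/2 .$$
In either case, Hoeffding's inequality and (1) show that the margin fails to have the sign of its mean with probability at most $e^{-c/\lambda}$. Since $Mt\,e^{-c/\lambda}\le\eta$, part (a) follows.

**Step 2: the drift of the log-weights.** Let $v_j=\log u_j$. Since $\xi_j=\pm1$,
$$\log(1-\eta p\xi_j)=\tfrac12\log(1-\eta^2p^2)-\xi_j\operatorname{artanh}(\eta p).$$
Apply Lemma 2(c) to $\varphi(o)=\eta^{-1}\mathbb E\operatorname{artanh}(\eta\,\ell'(o+\tau\zeta,\varepsilon))$, which satisfies $\psi''\le\varphi'\le2$. The conditional mean of the increment of $v_j$ is then
$$-\alpha+\eta m_j\chi-\eta k_j .$$
Here $\alpha$ and $\chi$ do not depend on $j$. Assumption 1 gives $c\eta^2\le\alpha\le\eta^2$, and under (1) we have $c\beta_j\le k_j\le2\beta_j$.

For a window $I=[s,s')\subseteq[0,t)$ of length $n$, write $\alpha(I),\chi(I),k_j(I)$ for the sums over $I$. The increments of $v_j$ are at most $2\eta$ in absolute value. By Azuma–Hoeffding and a union bound, with probability at least $1-\eta^2$, all runs, features and windows satisfy
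$$\big|v_j(s')-v_j(s)+\alpha(I)-\eta m_j\chi(I)+\eta k_j(I)\big|\le C\eta\sqrt{n\Lambda}. \tag{2}$$
We assume this too. Put $R_n=\Lambda+\eta\sqrt{n\Lambda}$. Note that $v_j\le C$ at all times and $v_j(0)\ge-C\Lambda$.

**Step 3: invariant features persist.** At time $s'$, some spurious feature has $\beta_j\ge o^*/(2N)$. For this feature, $v_j(s')-v_j(s)\ge-C\Lambda$. Since $k_j\ge0$ and $m_0\le m_j\le m_s$, inequality (2) gives
$$\eta\chi(I)\ge\alpha(I)/m_s-CR_n.$$
Insert this into (2) for $i\in\mathcal V$. By the AM–GM inequality, for a constant $c_1>0$,
$$v_i(s')-v_i(s)+\eta k_i(I)\ge\Big(\frac{m_v}{m_s}-1\Big)\alpha(I)-CR_n\ge c_1\eta^2n-C\Lambda. \tag{3}$$
Take $I=[0,t)$. Using $v_i(t)-v_i(0)\le C\Lambda$, $k_i\le2\beta_i$ and $u_i\ge\beta_i/\sqrt B$, we obtain
$$\langle\beta_i\rangle\ge c\eta,\qquad\langle u_i\rangle\ge c\eta. \tag{4}$$

Now fix any $s'\le t$. Let $s\le s'$ be the last time with $\beta_i\ge c_1\eta/2$, or let $s=0$ if there is none. Then $v_i(s)\ge-C\Lambda$ and $k_i(I)\le2B+c_1\eta n$. Inequality (3) gives $v_i(s')\ge-C\Lambda\ge-L$. Hence $F_i=1$.

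**Step 4: each spurious feature is weak on average.** Fix a run and $j\in\mathcal S$. Let $s'<t$ be the last time with $\beta_j(s')\ge\beta_j(0)$, and let $I=[0,s')$.

By (1), one of the $D$ spurious features with $m_l\ge m_s-1/D$ has $k_l(I)\le2Bt/D$. Applying (2) to it gives
$$\eta m_l\chi(I)\le\alpha(I)+2B\eta t/D+CR_t .$$
Multiply by $m_j/m_l\le1+C/D$ and use $\alpha(I)\le\eta^2t$. This yields
$$\eta m_j\chi(I)\le\alpha(I)+C\eta t/D+CR_t.$$
Since $v_j(s')\ge v_j(0)$, inequality (2) for $j$ now gives $\eta k_j(I)\le C\eta t/D+CR_t$.

We have $\beta_j\le Ck_j$ on $I$, $\beta_j(s')\le B$, and $\beta_j<\beta_j(0)\le C/D$ after time $s'$. Therefore
$$\langle\beta_j\rangle\le C\Big(\frac1D+\frac{R_t}{\eta t}\Big)\le C\eta^{16}\sqrt\Lambda . \tag{5}$$

**Step 5: proof of (b) and (d).** Apply Theorem 1 with $L=\Lambda^2$ and $e_j=2\langle\beta_j\rangle$. By (5), every spurious feature has $F_j\le\eta^3\Lambda^3$. Thus
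$$\rho_s=\frac{\sum_{\mathcal S}F_j^2}{\sum_{\mathcal S}F_j}\le\eta^2,$$
and Step 3 gives $\rho_v=1$. This proves (d).

Theorem 1 and (1) also give
$$\sum_{j\in\mathcal S}\beta_j^{\rm wse}\le2B\eta^3\Lambda^3+Ne^{-2L}\le C\eta^3\Lambda^3 .$$
By (4), $\beta_i^{\rm wse}\ge c\eta^2$ for $i\in\mathcal V$. This proves the first inequality in (b).

Consequently, some choice of $x_{\mathcal S}$ can cause an error only if
$$\sum_{\mathcal V}\beta_i^{\rm wse}(1-\xi_i)\ge(1-\sqrt\eta)\sum_{\mathcal V}\beta_i^{\rm wse}.$$
By Markov's inequality, this has probability at most $(1-m_v)/(1-\sqrt\eta)\le1-m_v+2\sqrt\eta$.

**Step 6: proof of (c).** For $d_v=1$, the identity follows from (b). Otherwise, for each run let $X_i$ be the time average of $u_i$, truncated at $\sqrt B$. The truncation is inactive under (1).

These variables are independent across runs, and by symmetry their mean is the same for all $i\in\mathcal V$. Since $M\ge\eta^{-3}$, Hoeffding's inequality places all $\langle u_i\rangle$ within $\eta^{5/4}$ of that mean, except with probability $2d_ve^{-c/\sqrt\eta}$.

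Let $b_0=\min_{\mathcal V}\beta_i^{\rm wse}$. By (4), each invariant coefficient is at most $b_0(1+C\eta^{1/4})$. Together with (b), this gives, for every $x$,
$$\Big|f_{\rm wse}(x)-b_0\sum_{\mathcal V}x_i\Big|\le b_0\big(Cd_v\eta^{1/4}+\sqrt\eta\big)<b_0 .$$
Since $d_v$ is odd, the signs agree.

Finally, fixing $x_{\mathcal S}$ turns any classifier into a function of $x_{\mathcal V}$. Its worst-case accuracy is therefore at most the Bayes accuracy given $x_{\mathcal V}$, which the majority vote attains.

The failure probabilities in Steps 1–6 sum to less than $\eta$. ∎

### C.3 Proof of Proposition 1

By Itô's formula, $X=\log\beta$ solves
$$dX=-2\Sigma(e^X-b)\,ds+2\sqrt T\,\Sigma^{1/2}dW.$$
Put $V(X)=\sum_j(e^{X_j}-b_jX_j)/T$. The generator is
$$\mathcal Lg=2Te^{V}\operatorname{div}(e^{-V}\Sigma\nabla g).$$
The function $V$ tends to infinity with $\|X\|$, and
$$\mathcal LV=-\tfrac2T(\beta-b)^\top\Sigma(\beta-b)+2\sum_j\Sigma_{jj}\beta_j$$
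is bounded above. So the diffusion does not explode. It is elliptic, and reversible with respect to the finite measure $e^{-V}dX$. Time averages of integrable functions therefore converge almost surely to their stationary means (Khasminskii, 2012, Chapter 4).

Under the stationary law, the $\beta_j$ are independent Gamma variables with shape $q=b_j/T$ and scale $T$. Hence $\mathbb E\beta_j=b_j$ and
$$\big(\mathbb E\sqrt{\beta_j}\big)^2=Tq^2\,\frac{\Gamma(q+1/2)^2}{\Gamma(q+1)^2}.$$
Watson (1959) proved that for $q\ge0$, $\Gamma(q+1)^2/\Gamma(q+1/2)^2=q+\vartheta$ with $1/4\le\vartheta\le1/\pi$. Substituting gives the result. ∎

### C.4 Auxiliary Lemmas

**Lemma 1 (A silent unit has no typical size).** Suppose Assumptions 1 and 2 hold. Let $\mathbb P^\circ$ be the law of a run in which unit $j$ is omitted from the output but is still updated. From any initial state (with $w_j\ne0$ for a neuron), and for all $n,L\ge1$,
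$$\mathbb P^\circ\big(e^{-L}\le\|\theta_j(n)\|\le1\big)\le K_1L/\sqrt n .$$
Here $K_1$ depends only on $\eta,\kappa,\sigma,d$. For gates, $K_1=C(\kappa,\sigma)/\eta$.

*Proof.* **(a) Gates.** Put $u^\pm=(w_j\pm\Phi_j)/\sqrt2$. Each step multiplies $u^\pm$ by $1\mp\eta p_sx_j$. On the event in question, one of $\log|u^\pm(n)|$ lies in $[-L-1,0]$. A coordinate that starts at zero stays there and can be ignored.

Condition on $(x_{-j},y,\zeta)$ at all steps. Under $\mathbb P^\circ$ this determines every $p_s$. The increments of $\log|u^\pm|$ are then independent and bounded by $2\eta$, with variances at least $\eta^2p_s^2\sigma^2/4$.

Let $Z$ count the steps with $|p_s|\ge\kappa$. The Berry–Esseen theorem bounds the conditional probability by $CL/(\eta\kappa\sigma\sqrt Z)$. By Assumption 1, $Z$ stochastically dominates $\mathrm{Bin}(n,\kappa)$. So $Z\ge\kappa n/2$ except with probability $4/(\kappa n)$, and the bound follows.

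**(b) Neurons.** Condition on all randomness except the vectors $g_j$. This determines the $p_s$ and the input means. Drop the index $j$ and put $\delta=-\eta px$. A step is *active* if $w\cdot x>0$, and then
$$(a,w)\mapsto(a+w\cdot\delta,\ w+a\delta).$$
Otherwise the state is unchanged. The dynamics commute with positive rescaling of $\theta$.

*Two active steps have full rank.* Fix $\theta\ne0$, and consider the polynomial map from $(\delta_1,\delta_2)$ to the state after two active steps. Let $(a_1,w_1)$ be the intermediate state. For almost every $\delta_1$ we have $a_1\neq0$. The derivative in $\delta_2$ then has range $(a_1,-w_1)^\perp$.

Differentiate in $\delta_1$ along a vector $\nu$. The inner product of this derivative with $(a_1,-w_1)$ is
$$a_1\,w\cdot\nu-a\,w_1\cdot\nu+\delta_2\cdot\big(aa_1\nu-(w\cdot\nu)w_1\big).$$
If $a\ne0$, choose $0\neq\nu\perp w$. If $a=0$, choose $\nu=w$. In both cases the coefficient of $\delta_2$ is nonzero. So the map has full rank almost everywhere.

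*A uniform density bound.* We claim that there is $\rho>0$ with the following property. Suppose $\|\theta\|=1$, $w\ne0$ and $\kappa\le|p_1|,|p_2|\le1$. Then the law of the state after two steps dominates $\rho$ times Lebesgue measure on some ball of radius $\rho$ inside $\{\|\theta\|\le1/\rho\}$.

Write $\theta=(a,r\omega)$ with $r\ge0$ and $\|\omega\|=1$. Allowing $r=0$, the parameters $(a,r,\omega,p_1,p_2)$ form a compact set. For each parameter value, the input pairs with $\omega\cdot x^{(1)}>0$ and $w_1\cdot x^{(2)}>0$ form a nonempty open set. Choose a point of full rank in it. The strict inequalities persist for nearby inputs and parameters, so both steps are active there whenever $r>0$.

Append $d-1$ linear coordinates to make the map a local diffeomorphism of $\mathbb R^{2d}$. By the inverse function theorem with parameters, its image contains a fixed product of balls, with bounded Jacobian, for all nearby parameters. The Gaussian input density is bounded below near the chosen point, uniformly over means of norm at most one. Integrating out the appended coordinates proves the claim locally, and a finite subcover proves it globally.

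*Splitting off radial noise.* Let $Y$ be uniform on the concentric ball of radius $\rho/2$. Let $Q$ be independent and uniform on $[0,\log(1+\rho^2/2)]$. Then $e^QY$ lies in the larger ball and has bounded density. So the two-step law can be sampled by tossing a coin with a fixed success probability $\rho'>0$, returning $\|\theta\|e^QY$ on success, and using a residual law otherwise.

Divide time into pairs of steps, and use this construction whenever both steps have $|p_s|\ge\kappa$. Since the dynamics commute with rescaling,
$$\log\|\theta(n)\|\overset{d}=W+Q_1+\dots+Q_Z,$$
where $Z$ counts successes and the $Q_i$ are i.i.d. and independent of $(W,Z)$. Given $(W,Z)$, Berry–Esseen bounds the probability of an interval of length $L$ by $CL/\sqrt Z$. Finally, $Z$ stochastically dominates $\mathrm{Bin}(\lfloor n/2\rfloor,\kappa^2\rho')$, and we conclude as in (a). ∎

The remaining lemmas use the setting and notation of Appendix C.2.

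**Lemma 2 (Low-loss predictors).** There is a constant $B$ such that the following hold for $\beta\ge0$.

(a) If $\mathcal E(\beta)\le1$, then $\|\beta\|_1\le B$ and $(m\cdot\beta-o^*)^2+\|\beta\|_2^2\le C\mathcal E(\beta)$.

(b) $\mathcal E(\beta(0))\le C/N$.

(c) Let $\varphi$ be differentiable and nondecreasing, and put $\chi=-\mathbb E\varphi(\beta\cdot\xi)$. Then $\mathbb E[\varphi(\beta\cdot\xi)\xi_j]=-m_j\chi+k_j$, where
$$(1-m_v^2)\,\beta_j\inf\varphi'\le k_j\le\beta_j\sup\varphi' .$$
The infimum and supremum are over $[-\|\beta\|_1,\|\beta\|_1]$.

*Proof.* (a) Jensen's inequality gives $\psi(m\cdot\beta)\le\psi(o^*)+1$. Hence $m_0\|\beta\|_1\le m\cdot\beta\le C$. Take $B\ge o^*$. Since $\psi$ is strongly convex on $[-B,B]$,
$$C\mathcal E(\beta)\ge\mathbb E(\beta\cdot\xi-o^*)^2=(m\cdot\beta-o^*)^2+\sum_j(1-m_j^2)\beta_j^2 .$$

(b) We have $m\cdot\beta(0)=o^*$ and $\psi''\le1$, so $\mathcal E(\beta(0))\le\|\beta(0)\|_2^2\le C/N$.

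(c) Put $Y=\sum_{l\ne j}\beta_l\xi_l$. Then
$$k_j=\operatorname{Cov}(\varphi(\beta\cdot\xi),\xi_j)=\tfrac12(1-m_j^2)\,\mathbb E[\varphi(Y+\beta_j)-\varphi(Y-\beta_j)],$$
and the mean value theorem applies. ∎

**Lemma 3 (SGD stays at low loss).** Except with probability $t^2e^{-c/\sqrt\eta}$, a run satisfies $\mathcal E(\beta(s))\le C\lambda$ for all $s\le t$.

*Proof.* The loss has many saddle points in the variables $u$, so we must show that SGD cannot climb by moving among them. Let $G=\nabla\mathcal E(\beta)$ and $H(\beta)=\sum_j\beta_jG_j^2$. We have $|G_j|\le1$. Lemma 2(c) with $\varphi=\psi'$ gives $G_j=-m_j\chi+k_j$ with $0\le k_j\le\beta_j$.

*Step 1: near-critical points have little mass on small coordinates.* We claim that, for a constant $C_1\geq 1$,
$$C_1\lambda\le\mathcal E(\beta)\le1,\quad H(\beta)\le\lambda^3\quad\Longrightarrow\quad\sum_{j:\,\beta_j\le2\lambda}\beta_j\le\frac{H(\beta)}{4\lambda^2}\le\frac\lambda4 . \tag{6}$$
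Suppose $\chi\le4\lambda/m_0$. Then every $G_j\ge-4\lambda/m_0$, and convexity gives
$$\mathcal E(\beta)\le\mathcal E(\beta(0))+G\cdot(\beta-\beta(0))\le C/N+\sqrt{BH}+4B\lambda/m_0<C_1\lambda$$
for large $C_1$. This is a contradiction, so $\chi>4\lambda/m_0$. Every coordinate with $\beta_j\le2\lambda$ then has $|G_j|\ge2\lambda$, which proves (6).

*Step 2: descent over windows.* Write $\mathcal E_s$ and $H_s$ for the values at $\beta(s)$. When $\mathcal E_s\le1$, a step changes $\beta$ by at most $3B\eta$ in $\ell_1$. The conditional mean change of $\beta_j$ is $-2\eta\beta_jG_j+\eta^2\beta_j\mathbb Ep^2$. Taylor's theorem gives
$$|\mathcal E_{s+1}-\mathcal E_s|\le3B\eta,\qquad\mathbb E[\mathcal E_{s+1}-\mathcal E_s\mid\beta(s)]\le-2\eta H_s+C\eta^2 .$$
Consider the centered increments, set to zero when $\mathcal E_s>1$. By Azuma–Hoeffding, their sum over a window of length $n$ exceeds $\lambda^4+\eta\lambda^8n/2$ with probability at most $e^{-c\lambda^{12}/\eta}=e^{-c/\sqrt\eta}$.

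Exclude these events for all windows. Since $C\eta^2\le\eta\lambda^8/2$, every window on which $\mathcal E\le1$ then satisfies
$$\mathcal E_{s'}-\mathcal E_s\le\lambda^4+\eta\sum_{s\le r<s'}(\lambda^8-2H_r).$$
Call a time $r$ *critical* if $H_r\le\lambda^8$. If no time strictly between $s$ and $s'$ is critical, we obtain
$$\mathcal E_{s'}-\mathcal E_s\le2\lambda^4-\eta\sum_{s<r<s'}H_r . \tag{7}$$

*Step 3: no climbing.* Suppose $\mathcal E$ first exceeds $2C_1\lambda$ at time $s_1\le t$. Let $s_0-1$ be the last earlier time with $\mathcal E<C_1\lambda$. On $[s_0,s_1]$ the loss stays in $[C_1\lambda,1]$, and its net increase is at least $\lambda/2$.

Label each critical time in this interval by the set $J=\{j:\beta_j>\lambda\}$. We compare critical times in two cases.

- *Equal labels.* Let $\beta,\beta'$ be the two states. On $J$ we have $|G_j|\le\lambda^{7/2}$. By (6), each state has mass at most $\lambda^6$ outside $J$. Convexity gives
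$$\mathcal E(\beta)-\mathcal E(\beta')\le G(\beta)\cdot(\beta-\beta')\le C\lambda^{7/2}.$$
- *Consecutive critical times with different labels.* By (6), some coordinate crosses the whole interval $[\lambda/2,2\lambda]$ between them. Its logarithm changes by at most $4\eta$ per step, so it spends at least $1/(4\eta)$ steps in that interval. At each such step, (6) forces $H>\lambda^3$. By (7), the loss increases by at most $2\lambda^4-\lambda^3/4$.

Start at the first critical time. Jump to the last critical time with the same label, move to the next critical time, and repeat. Each jump followed by a move increases the loss by at most
$$C\lambda^{7/2}+2\lambda^4-\lambda^3/4<0 .$$
The final jump adds at most $C\lambda^{7/2}$. By (7), the stretches before the first and after the last critical time add at most $4\lambda^4$. If there is no critical time, (7) applies to the whole interval.

The total increase is therefore at most $C\lambda^{7/2}+4\lambda^4<\lambda/2$, a contradiction. ∎
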